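\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage{geometry}
\title{Staggered Integrated Gradients and the Limit of Variance Reduction under Shattered Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
We determine how far attribution variance can be reduced when the gradient noise is that of an infinitely wide random ReLU network with depth $L$ and $n$ inputs. Path-sampled integrated gradients (PS-IG) lowers the variance by a constant factor. We prove that every method confined to the straight path has normalized mean squared error $\Omega(L^{-1})$. We then construct staggered integrated gradients (ST-IG), which keeps the standard axioms, including exact completeness, and has error $O(L^{-3}+n^{-1}L^{-2})$. No complete method does better, up to a constant. An estimator of ST-IG that uses $m$ gradients has error $O(m^{-1}+L^{-3})$ when $m$ is at most a fixed fraction of $n$ or when $n\ge L^2$. In both cases this order is optimal among all adaptive procedures with $m$ queries.
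\end{abstract}

\section{Introduction}

Feature attribution explains a prediction by dividing it among the input features. Integrated gradients (IG) \cite{sundararajan} does so by integrating the gradient along the segment from a baseline to the input, and it is valued for its axioms: linearity, dummy, symmetry, implementation invariance and completeness. Its output, however, is noisy. One cause is gradient shattering \cite{balduzzi}: the gradient of a deep network decorrelates over short distances.

Several remedies have been proposed. Some stay on the segment and reweight it, as do path-weighted integrated gradients (PWIG) \cite{pwig} and the straight-path form of entropy-regularized IG \cite{erig}. Expected gradients (EG) \cite{erion} averages over baselines, and its version with independent clipped Gaussian coordinates ranked first in a recent comparison \cite{kavak}. Guided IG \cite{guided} bends the path adaptively, while stick-breaking path integration \cite{jeon} reduces noise empirically by aggregating random monotone paths. Kamalov, Thabtah, Sivaraj and Abdelhamid \cite{psig} obtained an explicit variance guarantee. They model shattered gradients as white noise on the segment and show that PS-IG with uniform sampling has one third of the variance of IG at the same cost. To our knowledge, the largest possible reduction has not been determined.

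In this paper, we find it up to constant factors. White noise on a segment says nothing about methods that leave the segment, so we use the object that it idealizes, a random ReLU network of depth $L$. Since any variance can be lowered by shrinking the output, we also require the method to recover a linear signal. Table \ref{tab:rates} lists the results.

\begin{table}[h]
\centering
\caption{Normalized mean squared error when the input and baseline differ in a constant fraction of the features. Both optimal rates are attained by ST-IG.}
\label{tab:rates}
\begin{tabular}{l l l}
\hline
Class of methods & Error & Result\\
\hline
Straight path, zero baseline & $\Omega(1)$ & Theorem \ref{thm:segment}\\
Straight path, any baseline & $\Omega(L^{-1})$ & Theorem \ref{thm:segment}\\
EG, under a concentration condition & $\Omega(L^{-2})$ & Theorem \ref{thm:eg}\\
Best complete method & $\Theta(L^{-3}+n^{-1}L^{-2})$ & Corollary \ref{cor:optimal}\\
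Best $m$-query method, high dimension & $\Theta(m^{-1}+L^{-3})$ & Corollary \ref{cor:optimal}\\
\hline
\end{tabular}
\end{table}

The optimal method is simple. PS-IG samples one starting point shared by all features, whereas ST-IG samples a separate starting time for each feature. For $n\ge L$, this replaces the factor $1/3$ by $O(L^{-2})$ and restores the completeness that PS-IG gives up.

ST-IG is an ensemble of monotone paths in the sense of Friedman \cite{friedman}. It lies between IG and the random-order description of the Shapley value \cite{shapley}, and the closest earlier construction is that of \cite{jeon}. Our contribution is the choice of ensemble and the matching upper and lower bounds. The upper bound compares two independent paths, as in the method of random paths for electrical networks \cite{lyons}. The query lower bound adapts the idea behind Vyb\'iral's variant of the Schur product theorem \cite{vybiral} to gradient observations.

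\section{Background}

Fix an input $x$ and a baseline $x'$ in $[-1,1]^n$, and write $d=x-x'$ and $\gamma(\alpha)=x'+\alpha d$. We assume throughout that, for a fixed $\delta\in(0,1]$,
\begin{equation}\label{eq:spread}
S:=\{i:|d_i|\ge\delta\}\quad\text{satisfies}\quad |S|\ge\delta n\ge4 .
\end{equation}
Hence the Euclidean norm satisfies $\delta^3n\le|d|^2\le4n$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\delta$. For $u,v\ne0$ we put $\hat u=u/|u|$ and $\rho=\cos\theta=\langle\hat u,\hat v\rangle$, where $\theta=\theta(u,v)\in[0,\pi]$.

\begin{definition}\cite{sundararajan,pwig,psig}
For an integrable weight $g$ on $[0,1]$, let
\[
PWIG_i(F):=d_i\int_0^1g(\alpha)\,\partial_iF(\gamma(\alpha))\,d\alpha .
\]
IG is the case $g\equiv1$. By \cite{psig}, PS-IG is the case in which $g$ is the CDF of the sampling density. A method $A$ is \textit{complete} if $\sum_iA_i(F)=F(x)-F(x')$.
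\end{definition}

Let $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, let $K_l$ be the $l$-fold composition of $\kappa$, and put $K=K_L$, where $L\ge1$. Up to a constant factor, a bias-free ReLU network with $L$ hidden layers and variance-preserving Gaussian weights converges at infinite width to the centered Gaussian field $N$ with covariance $|u||v|K(\rho)$ \cite{cho,lee}. We take this field as our model.

Since $\kappa(0)=1/\pi$ and $\kappa'(\rho)=\frac12+\frac1\pi\arcsin\rho$, we have $K(\rho)=\sum_{k\ge0}a_k\rho^k$ with $a_k\ge0$; see \cite{liang} for a study of such expansions. Also $K(1)=K'(1)=1$, $K'(-1)=0$, and $K,K'$ are nonnegative and nondecreasing on $[-1,1]$. We may therefore write
\begin{equation}\label{eq:series}
N(u)=|u|\sum_{k\ge0}\sqrt{a_k}\,\langle W_k,\hat u^{\otimes k}\rangle ,
\end{equation}
where the tensors $W_k\in(\R^n)^{\otimes k}$ have independent standard Gaussian entries.

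\begin{definition}
Let $\bar N$ be the mean of $N$ over the unit sphere. The \textit{shattered noise} is $\xi(u):=N(u)-\bar N|u|$.
\end{definition}

The covariance of $\xi$ is $|u||v|(K(\rho)-\bar K)$. Here $\bar K=\E K(\cos\Theta)$, and $\Theta$ is the angle between two independent uniform unit vectors. The radial term $\bar N|u|$ is independent of $\xi$ and does not oscillate, so we do not count it as noise. Remark \ref{rem:raw} describes the effect of keeping it.

\begin{definition}
The \textit{attribution variance} of a linear method $A$ is
\[
V(A):=\frac1{|d|^2}\sum_{i=1}^n\Var A_i(\xi).
\]
Let $F(u)=\langle w,u\rangle+\xi(u)$, where $w\sim\mathcal N(0,I_n)$ is independent of $\xi$. The \textit{error} of an arbitrary, possibly nonlinear or randomized, method is
\[
\Err(A):=\frac1{|d|^2}\sum_{i=1}^n\E\big(A_i(F)-w_id_i\big)^2 .
\]
\end{definition}

\begin{remark}\label{rem:calibration}
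Linearity, dummy and completeness force the attribution $w_id_i$ on the linear signal. A deterministic linear method has $\Err\ge V$, with equality if it is exact on linear models. In particular, if $\bar g=\int_0^1g\ne0$, then $V(PWIG)=\bar g^{\,2}\,\Err(PWIG/\bar g)$.
\end{remark}

The following estimates show that gradients decorrelate at angle $1/L$. Part (a) is a uniform version of the rate $1-K_L\sim9\pi^2/(2L^2)$ from \cite{hayou}.

\begin{proposition}\label{prop:kernel}
The following hold uniformly in $L$, $n$ and $\theta\in[0,\pi]$.
\begin{enumerate}
\item[(a)] $1-K(\cos\theta)\asymp\theta^2(1+L\theta)^{-2}$.
\item[(b)] $(1-\theta/\pi)^L\le K'(\cos\theta)\lesssim(1+L\theta)^{-3}$, and $K'(\cos\theta)\asymp(1+L\theta)^{-3}$ if $\theta\le\pi/2$.
\item[(c)] $\E[\nabla\xi(u)\nabla\xi(v)^\top]=K'(\rho)I+R(u,v)$, where $R(u,v)$ has rank at most $2$ and operator norm $\lesssim(1+L\theta)^{-3}$. Moreover, $\E(\partial_i\xi(u))^2\le1$.
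\item[(d)] $\E\,\xi(u)^2\lesssim|u|^2L^{-2}$ and $\E(\xi(u)-\xi(v))^2\gtrsim|u-v|^2L^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may take $0<\theta<\pi$, since the endpoints follow by continuity. Let $\varphi(\theta)=\arccos\kappa(\cos\theta)$. From $\cos\varphi(\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$ we get
\[
0<\varphi(\theta)<\theta,\qquad\varphi(\theta)=\theta-\frac{\theta^2}{3\pi}+O(\theta^3).
\]
Thus $1/\varphi(\theta)-1/\theta$ lies between two positive constants on $(0,\pi]$. The iterates $\theta_l=\arccos K_l(\cos\theta)$ therefore satisfy $\theta_l\asymp\theta/(1+l\theta)$, which gives (a).

By the chain rule, $K_l'(\cos\theta)=\prod_{j<l}(1-\theta_j/\pi)\ge(1-\theta/\pi)^l$. On $(0,\pi/2]$ we have $\log(1-\theta/\pi)=3\log(\varphi(\theta)/\theta)+O(\theta^2)$. Since $\sum_j\theta_j^2\lesssim1$, the product telescopes to give $K_l'(\cos\theta)\asymp(\theta_l/\theta)^3\asymp(1+l\theta)^{-3}$. For $\theta>\pi/2$ we use $K'(\cos\theta)\le K'(0)\lesssim L^{-3}$. This proves (b).

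Differentiating the covariance in $u$ and $v$ gives the formula in (c), with
\[
R(u,v)=\big(K(\rho)-\bar K-\rho K'(\rho)\big)\hat u\hat v^\top+K''(\rho)(\hat v-\rho\hat u)(\hat u-\rho\hat v)^\top .
\]
The second matrix has norm $K''(\rho)\sin^2\theta$. For $\theta\le\pi/2$,
\[
\frac{K''(\rho)}{K'(\rho)}=\sum_{l<L}\frac{K_l'(\rho)}{(\pi-\theta_l)\sin\theta_l}\lesssim\frac1\theta\sum_{l\ge0}(1+l\theta)^{-2}\lesssim\theta^{-2}.
\]
For $\theta>\pi/2$, write $K''=K_{L-1}''(\kappa)\,\kappa'^2+K_{L-1}'(\kappa)\,\kappa''$. Here $\kappa(\rho)\in[0,1/\pi]$, where both derivatives of $K_{L-1}$ are $O(L^{-3})$, and $\kappa''(\rho)=1/(\pi\sin\theta)$. In both cases $K''(\rho)\sin^2\theta\lesssim(1+L\theta)^{-3}$. Next,
\[
0\le K(\cos\theta)-K(-1)=\int_\theta^\pi K'(\cos s)\sin s\,ds\lesssim L^{-2}(1+L\theta)^{-1}.
\]
With $I_j=\int_0^\pi\sin^js\,ds$, we have $\E[1/\Theta]\le I_{n-3}/I_{n-2}\le I_{n-3}/I_{n-1}\le2$. Hence $0\le\bar K-K(-1)\lesssim L^{-3}$, and so $|K(\rho)-\bar K|\lesssim(1+L\theta)^{-3}$. This bounds $R$. At $u=v$ the formula gives $\E(\partial_i\xi(u))^2=1-\bar K\hat u_i^2\le1$.

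Finally, (a) gives $(1-\rho)L^{-2}\lesssim1-K(\rho)\lesssim L^{-2}$, so $1-\bar K\asymp L^{-2}$. Part (d) follows from $\E\,\xi(u)^2=|u|^2(1-\bar K)$ and
\[
\E(\xi(u)-\xi(v))^2=(|u|-|v|)^2(1-\bar K)+2|u||v|(1-K(\rho)).\qedhere
\]
\end{proof}

For fixed $n$ and $L$, these formulas give $\E|\nabla\xi(u)-\nabla\xi(v)|^2=O(\theta)$ for the mean-square gradient. By Kolmogorov's criterion for Gaussian fields, $\xi$ has a positively homogeneous version that is $C^1$ away from the origin. We use this version, whose gradient is bounded, and set $\nabla\xi(0)=0$.

\section{Staggered Integrated Gradients}

Let $T_1,\dots,T_n$ be independent starting times with Laplace density $q(t)=\frac12e^{-|t|}$. Feature $i$ moves from $x_i'$ to $x_i$ at constant speed during $[T_i,T_i+1]$. This gives the random monotone path
\[
\Gamma_i(\tau):=x_i'+d_i\min\{1,\max\{0,\tau-T_i\}\},\qquad\tau\in\R .
\]

\begin{definition}
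The \textit{staggered integrated gradients} attribution for feature $i$ is
\[
STIG_i(F):=d_i\,\E_T\int_{T_i}^{T_i+1}\partial_iF(\Gamma(\tau))\,d\tau .
\]
\end{definition}

\begin{remark}
Equal starting times would give IG, and widely separated ones would give the Shapley value. The definition does not involve $L$ or $\delta$.
\end{remark}

\subsection{Axiomatic Properties}

\begin{proposition}
ST-IG satisfies completeness, linearity, dummy, symmetry and implementation invariance. It agrees with IG on every sum of a multilinear polynomial and smooth functions of single features, and hence on every quadratic model.
\end{proposition}

\begin{proof}
Each path is piecewise linear and runs from $x'$ to $x$, so its attributions sum to $F(x)-F(x')$. Linearity, dummy and implementation invariance follow from the formula. Symmetry holds because the $T_i$ are exchangeable.

On a function of one feature, dummy and completeness determine the attribution. Both methods keep features with $d_j=0$ fixed and give them zero. In the remaining features, a multilinear polynomial is a linear combination of a constant and products $\prod_{j\in J}(u_j-x_j')/d_j$. By exchangeability, dummy and completeness, both methods give $1/|J|$ to each feature of such a product.
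\end{proof}

\subsection{Computational Cost}

As with EG \cite{erion}, one gradient per sampled path suffices. Draw $T$ and an independent time $\tau$ with density $\omega(\tau)=\frac14e^{-|\tau|/2}$, and put
\[
Y_i:=\frac{d_i\,\one\{0<\tau-T_i<1\}}{\omega(\tau)}\,\partial_iF(\Gamma(\tau)),\qquad i=1,\dots,n .
\]
Let $\widehat{STIG}_m$ be the average of $m$ independent copies of $Y$. It uses $m$ gradients, as does the $m$-point Riemann sum for PS-IG.

\begin{proposition}\label{prop:sampling}
Let $F$ be a random model, independent of the samples, with $\E(\partial_iF(u))^2\le B$ for all $i$ and $u$. Given $F$, the estimator is unbiased for $STIG(F)$, and
\[
\E\big|\widehat{STIG}_m(F)-STIG(F)\big|^2\le14B|d|^2/m .
\]
In particular, $\Err(\widehat{STIG}_m)\le V(STIG)+28/m$.
\end{proposition}

\begin{proof}
Integrating over $\tau$ gives unbiasedness. Moreover,
\[
\E Y_i^2\le Bd_i^2\,\E\int_{T_i}^{T_i+1}\frac{d\tau}{\omega(\tau)}\le4\sqrt e\,Bd_i^2\,\E e^{|T_i|/2}=8\sqrt e\,Bd_i^2\le14Bd_i^2 .
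\]
The last claim is the case $B=2$, together with Remark \ref{rem:calibration}.
\end{proof}

\subsection{Variance Reduction}

We first show that a point with several diffuse coordinates stays away from any given line.

\begin{proposition}\label{prop:tube}
Let $k\ge5$ and let $Z\in[-1,1]^k$ have density at most $(e/\delta)^k$. Then $\E\dist(Z,\R v)^{-3}\lesssim k^{-3/2}$ for every $v\in\R^k$.
\end{proposition}

\begin{proof}
It suffices to treat $v\ne0$. The points of the cube within distance $t\sqrt k$ of $\R v$ lie in a cylinder of length $2\sqrt k$ and radius $t\sqrt k$. The unit ball of $\R^{k-1}$ has volume at most $(2\pi e/(k-1))^{(k-1)/2}$. Hence, for some $C=C(\delta)$,
\[
\Prob\big(\dist(Z,\R v)\le t\sqrt k\big)\le\min\{1,(Ct)^{k-1}\}\le\min\{1,(Ct)^4\}.
\]
It follows that $k^{3/2}\,\E\dist(Z,\R v)^{-3}\le3\int_0^\infty t^{-4}\min\{1,(Ct)^4\}\,dt=4C^3$.
\end{proof}

We can now bound the variance. While many features are moving, two independent paths are far apart and their gradients are almost uncorrelated. While few are moving, we integrate by parts and use the fact that $\xi$ itself is small.

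\begin{theorem}\label{thm:upper}
For every depth $L$ and every input and baseline satisfying \eqref{eq:spread},
\[
\Err(STIG)=V(STIG)\lesssim\frac1{L^3}+\frac1{nL^2}.
\]
\end{theorem}

\begin{proof}
Fix $i$ with $d_i\ne0$. Let $y$ be uniform on $[0,1]$ and independent of $T$, and put $\tau=T_i+y$ and $U=\Gamma(\tau)$. Writing $\E_*$ for expectation over these variables only, we have $STIG_i(\xi)=d_i\,\E_*\partial_i\xi(U)$. The pair $(\tau,y)$ has density $q(\tau-y)$, so $\tau$ has density $\bar q(\tau)=\int_0^1q(\tau-y)\,dy$. Note that
\begin{equation}\label{eq:compare}
e^{-1}\bar q(\tau)\le q(\tau-y)\le e\,\bar q(\tau),\qquad0\le y\le1 .
\end{equation}

\textit{The number of moving features.} Let $M=\{j\in S\setminus\{i\}:0<\tau-T_j<1\}$ and $\nu=|M|$. Given $\tau$, the variable $\nu$ is binomial with parameters $s=|S\setminus\{i\}|\gtrsim n$ and $\bar q(\tau)$. By \eqref{eq:compare} and the substitution $t=q(\tau)$,
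\begin{equation}\label{eq:few}
\Prob(\nu\le4)\le16\,\E\,2^{-\nu}\le16\int_\R\bar q\,e^{-s\bar q/2}\,d\tau\lesssim\int_0^{1/2}e^{-st/(2e)}\,dt\lesssim\frac1n .
\end{equation}
Also $\E[(\nu+1)^{-1}\mid\tau]\le1/((s+1)\bar q(\tau))$, so Jensen's inequality gives
\begin{equation}\label{eq:moment}
\E(\nu+1)^{-3/4}\le(s+1)^{-3/4}\int_\R\bar q^{\,1/4}\,d\tau\lesssim n^{-3/4}.
\end{equation}
We split $STIG_i(\xi)=X_1+X_2$, where
\[
X_1=d_i\,\E_*[\one\{\nu\le4\}\,\partial_i\xi(U)],\qquad X_2=d_i\,\E_*[\one\{\nu\ge5\}\,\partial_i\xi(U)].
\]

\textit{Few moving features.} Fix $\tau$ and $(T_j)_{j\ne i}$. This fixes $\nu$ and every coordinate of $U=U(y)$ except $U_i=x_i'+d_iy$. The conditional mean of $d_i\partial_i\xi(U)$ over $y$ is
\[
\int_0^1\frac{q(\tau-y)}{\bar q(\tau)}\,\frac{d}{dy}\xi(U(y))\,dy
=\left[\frac{q(\tau-y)}{\bar q(\tau)}\,\xi(U(y))\right]_0^1+\int_0^1\frac{q'(\tau-y)}{\bar q(\tau)}\,\xi(U(y))\,dy .
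\]
We have $|q'|\le q$ and $|U|\le\sqrt n$. By \eqref{eq:compare} and Proposition \ref{prop:kernel}(d), the right side has standard deviation $\lesssim\sqrt n/L$. Minkowski's inequality and \eqref{eq:few} now yield
\[
\E X_1^2\lesssim\Prob(\nu\le4)^2\,\frac n{L^2}\lesssim\frac1{nL^2}.
\]

\textit{Many moving features.} Let $(U',\nu')$ be an independent copy of $(U,\nu)$. By Proposition \ref{prop:kernel}(c) and symmetry between the copies,
\[
\E X_2^2\lesssim d_i^2L^{-3}\,\E\big[\one\{\nu\ge\nu'\ge5\}\,\theta(U,U')^{-3}\big].
\]
Condition on $(U',\nu')$, $\tau$ and $M$. The coordinates $U_j$, $j\in M$, are then independent, and each has density at most $e/\delta$ by \eqref{eq:compare}. Restricting vectors to $M$, we have
\[
\theta(U,U')\ge\sin\theta(U,U')=\frac{\dist(U,\R U')}{|U|}\ge\frac{\dist(U_M,\R U_M')}{\sqrt n}.
\]
By Proposition \ref{prop:tube}, the conditional mean of $\theta^{-3}$ is $\lesssim(n/\nu)^{3/2}$. When $\nu\ge\nu'$, this is at most $(n/\nu)^{3/4}(n/\nu')^{3/4}$. Independence and \eqref{eq:moment} give $\E X_2^2\lesssim d_i^2L^{-3}$.

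Summing over $i$, we obtain $\sum_i\Var STIG_i(\xi)\lesssim L^{-2}+|d|^2L^{-3}$. Dividing by $|d|^2\asymp n$ completes the proof.
\end{proof}

\section{Lower Bounds}

In this section, a \textit{query} at $u\ne0$ returns both $F(u)$ and $\nabla F(u)$. A procedure may be randomized and may process the answers in any measurable way. Its query set $Q$ is either fixed in advance, and then possibly infinite, or consists of finitely many adaptively chosen points.

Our main tool is a change of the signal that is cancelled on $Q$ by a small change of the noise. For a symmetric tensor $\Psi$, let $\Psi[z]$ denote its contraction with $z\in\R^n$ in one index, with $\Psi[z]=0$ if $\Psi$ is a scalar. Tensor norms are Euclidean, and $\Sym$ is the orthogonal projection onto symmetric tensors.

\begin{proposition}\label{prop:hide}
Let $\mathcal K$ be a finite set of odd integers $k$ with $a_k>0$, and let $\sum_{k\in\mathcal K}c_k=1$. Suppose that for every possible query set $Q$ of a procedure $A$ there are symmetric tensors $\Psi_k$ of order $k-1$ and a subspace $\mathcal Z\subseteq\R^n$ of codimension at most $\delta n/2$ such that
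\begin{enumerate}
\item[(i)] $\psi_k(u):=\langle\Psi_k,\hat u^{\otimes(k-1)}\rangle\le1$ for all $u\ne0$, with equality on $Q$;
\item[(ii)] $\displaystyle\sum_{k\in\mathcal K}\frac{c_k^2}{a_k}\Big(\frac{\|\Psi_k\|^2|z|^2}{k}+\|\Psi_k[z]\|^2\Big)\le\Lambda|z|^2$ for all $z\in\mathcal Z$.
\end{enumerate}
Then $\Err(A)\ge\delta^3/(8(1+\Lambda))$.
\end{proposition}

\begin{proof}
Odd terms of \eqref{eq:series} have spherical mean zero. Hence $\xi$ is the sum of the terms with $k\in\mathcal K$ and an independent remainder. Condition on this remainder and on the internal randomness of $A$. Each answer then reveals linear functionals of the finite-dimensional standard Gaussian vector $(w,(W_k)_{k\in\mathcal K})$. Given all answers, this vector is Gaussian, and its covariance is the orthogonal projection onto the common kernel $\mathcal H$ of the functionals. For adaptive queries this follows by induction, because each query is determined by the earlier answers.

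For $z\in\mathcal Z$, put $H_k=c_ka_k^{-1/2}\Sym(z\otimes\Psi_k)$. Adding $(z,(-H_k))$ to the Gaussian vector changes $F(u)$ by
\[
\langle z,u\rangle\Big(1-\sum_{k\in\mathcal K}c_k\psi_k(u)\Big).
\]
By (i), each $\psi_k$ attains its maximum $1$ at the points of $Q$, so its gradient vanishes there. The displayed function and its gradient therefore vanish on $Q$, which means that $(z,(-H_k))\in\mathcal H$. Averaging over the $k$ positions of $z$ gives
\[
\|\Sym(z\otimes\Psi_k)\|^2=\frac1k|z|^2\|\Psi_k\|^2+\frac{k-1}k\|\Psi_k[z]\|^2 ,
\]
so $\sum_k\|H_k\|^2\le\Lambda|z|^2$ by (ii). Thus, for $z\ne0$, the conditional variance of $w_i$ is at least $z_i^2/((1+\Lambda)|z|^2)$.

Let $P$ be the orthogonal projection onto $\mathcal Z$, and take $z$ to be its $i$th column. Then $z_i=|z|^2=P_{ii}$, and the bound becomes $P_{ii}/(1+\Lambda)$. Since $\sum_{i\in S}P_{ii}\ge|S|-\delta n/2\ge\delta n/2$, we conclude that
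\[
\Err(A)\ge\frac1{4n}\cdot\delta^2\cdot\frac{\delta n/2}{1+\Lambda}.\qedhere
\]
\end{proof}

\subsection{Straight Paths}

We first show that no sampling density, and no other processing of the segment, improves on the order $1/L$.

\begin{theorem}\label{thm:segment}
If all queries of $A$ lie in a fixed two-dimensional linear subspace, then
\[
\Err(A)\ge\frac{\delta^3}{8(L+2)} .
\]
If they lie in a fixed one-dimensional linear subspace, then $\Err(A)\ge\delta^3/24$.
\end{theorem}

\begin{proof}
Call the subspace $\mathcal P$, and let the procedure see all of $\mathcal P\setminus\{0\}$. Let $v,v'$ be independent uniform unit vectors of $\mathcal P$. For odd $k$, put
\[
\beta_k=\E\langle v,v'\rangle^{k-1}>0,\qquad\Psi_k=\beta_k^{-1}\,\E\,v^{\otimes(k-1)} .
\]
Then $\psi_k(u)$ is the $(k-1)$th power of the length of the projection of $\hat u$ onto $\mathcal P$, so (i) holds. Also $\|\Psi_k\|^2=1/\beta_k$, and $\Psi_k[z]=0$ on $\mathcal Z=\mathcal P^\perp$. Choose $c_k=ka_k\beta_k/D$, where $D=\sum_{k\in\mathcal K}ka_k\beta_k$. Then (ii) holds with $\Lambda=1/D$.

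As $\mathcal K$ exhausts the odd integers with $a_k>0$, the number $D$ increases to $\E K'(\langle v,v'\rangle)$. In dimension one this equals $1/2$. In dimension two, Proposition \ref{prop:kernel}(b) shows that it is at least $\frac1\pi\int_0^\pi(1-\theta/\pi)^L\,d\theta=1/(L+1)$. The theorem follows from Proposition \ref{prop:hide}.
\end{proof}

The segment lies in the span of $x$ and $x'$, so Remark \ref{rem:calibration} gives the following.

\begin{corollary}
Every PWIG, and hence every PS-IG, has $V\ge\delta^3\bar g^{\,2}/(8(L+2))$. With the zero baseline, $V\ge\delta^3\bar g^{\,2}/24$.
\end{corollary}

\begin{remark}
The order $1/L$ is attained on the segment. If the parallelogram spanned by $x$ and $x'$ has area at least $\delta n$, then $\sin\theta(\gamma(\alpha),\gamma(\beta))\ge\delta|\alpha-\beta|$. By Proposition \ref{prop:kernel}(c), every weight with $|g|\le1$ then has
\[
V(PWIG)\lesssim\int_0^1\!\!\int_0^1(1+\delta L|\alpha-\beta|)^{-3}\,d\alpha\,d\beta\lesssim\frac1L .
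\]
So IG and uniform PS-IG both have variance of order $1/L$, in agreement with the constant ratio found in \cite{psig}.
\end{remark}

Averaging over baselines off the segment is also suboptimal, because straight paths that end at $x$ separate too slowly. For a random baseline $b\in[-1,1]^n$, let
\[
EG_i(F):=\E_b\Big[(x_i-b_i)\int_0^1\partial_iF(b+\alpha(x-b))\,d\alpha\Big].
\]

\begin{theorem}\label{thm:eg}
There are $c>0$ and $n_0$, depending only on $\delta$, with the following property. If $n\ge n_0$, $|x|^2\ge\delta n$ and $\Prob(\langle x-b,d\rangle<|d|^2/2)\le c/L$, then $V(EG)\gtrsim L^{-2}$.
\end{theorem}

\begin{proof}
Let $\zeta=\nabla\xi(x)+\nabla\xi(-x)$, so that $\E\zeta_i^2\le4$. For $u\ne0$, let $\tilde\theta\in[0,\pi/2]$ be the angle between the lines $\R u$ and $\R x$. By Proposition \ref{prop:kernel}(b,c),
\[
\E[\nabla\xi(u)\zeta^\top]=h(u)I+\tilde R,\qquad h(u)\asymp(1+L\tilde\theta)^{-3},
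\]
where $\tilde R$ has rank at most $4$ and norm $\lesssim h(u)$. In particular, $\sum_i|\tilde R_{ii}|\lesssim h(u)$. Define
\[
J(b,u)=\sum_id_i(x_i-b_i)\,\E[\partial_i\xi(u)\zeta_i].
\]
We always have $|J|\le8n$. If $\langle x-b,d\rangle\ge|d|^2/2$ and $n\ge n_0$, then $J\ge(|d|^2/2-O(1))\,h(u)\gtrsim n\,h(u)$.

For $u=b+\alpha(x-b)$ with $\alpha\ge1-1/L$, we have $\sin\tilde\theta\le|u-x|/|x|\lesssim1/L$, so $h(u)\gtrsim1$. Therefore, if $c$ is small enough,
\[
\E\sum_id_i\zeta_i\,EG_i(\xi)=\E_b\int_0^1J(b,b+\alpha(x-b))\,d\alpha\gtrsim\frac nL .
\]
By the Cauchy--Schwarz inequality, the left side is at most $2|d|^2V(EG)^{1/2}\le8n\,V(EG)^{1/2}$.
\end{proof}

\begin{remark}
If $b$ has independent coordinates and mean $x'$, Hoeffding's inequality bounds the probability in the hypothesis by $e^{-|d|^2/8}$. The condition then holds once $n\ge C(\delta)\log(2L)$. This includes the clipped Gaussian baselines of \cite{kavak}, with $x'=0$.
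\end{remark}

\subsection{Arbitrary Methods}

We now remove all restrictions on the location of the queries.

\begin{theorem}\label{thm:lower}
Let $A$ be any attribution method.
\begin{enumerate}
\item[(a)] $\Err(A)\gtrsim L^{-3}$, even if $A$ knows $F$ everywhere.
\item[(b)] If $A$ is complete, then $\Err(A)\gtrsim n^{-1}L^{-2}$.
\item[(c)] If $A$ makes at most $m\ge1$ adaptive queries, then $\Err(A)\gtrsim m^{-1}\min\{1,n/L^2\}$. If also $m\le\delta n/2$, then $\Err(A)\ge\delta^3/(32m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Proposition \ref{prop:hide} with $\mathcal K=\{1\}$, $\Psi_1=1$ and $\mathcal Z=\R^n$. Then $\Lambda=1/a_1=1/K'(0)\asymp L^3$.

For (b), completeness gives $\sum_i(A_i(F)-w_id_i)=\xi(x)-\xi(x')$. By the Cauchy--Schwarz inequality and Proposition \ref{prop:kernel}(d), $n|d|^2\Err(A)\gtrsim|d|^2L^{-2}$.

For (c), let $u_1,\dots,u_m$ be the queries. For $k=2r+1$, let $\Pi_r$ be the orthogonal projection of $(\R^n)^{\otimes r}$ onto the span of $\hat u_1^{\otimes r},\dots,\hat u_m^{\otimes r}$. Regard it as a tensor of order $2r$, and put $\Psi_k=\Sym\Pi_r$. Then
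\[
\psi_k(u)=\|\Pi_r\hat u^{\otimes r}\|^2,\qquad\|\Psi_k\|^2\le\operatorname{rank}\Pi_r\le m ,
\]
so (i) holds. Moreover, $\Psi_k[z]=0$ whenever $z$ is orthogonal to all the queries.

Let $t=\cos(1/L)$, so that $1-t\ge1/(3L^2)$. By Proposition \ref{prop:kernel}(b),
\[
\sum_{k\text{ odd}}ka_kt^{k-1}=\frac{K'(t)+K'(-t)}2\ge\frac12\Big(1-\frac1{\pi L}\Big)^L\ge\frac12\Big(1-\frac1\pi\Big)>\frac13 .
\]
Choose a finite $\mathcal K$ with $D=\sum_{k\in\mathcal K}ka_kt^{k-1}\ge1/3$, and put $c_k=ka_kt^{k-1}/D$. Since $t^{k-1}\le1$ and $kt^{k-1}\le1/(1-t)$,
\[
\sum_{k\in\mathcal K}\frac{c_k^2}{ka_k}\le\frac1D\le3,\qquad\sum_{k\in\mathcal K}\frac{c_k^2}{a_k}\le\frac1{(1-t)D}\le9L^2 .
\]
The left side of (ii) is therefore at most $3m|z|^2+\mathcal B(z)$, where
\[
\mathcal B(z)=\sum_{k\in\mathcal K}\frac{c_k^2}{a_k}\|\Psi_k[z]\|^2 .
\]
This nonnegative quadratic form has rank at most $m$. Its trace is at most $\sum_kc_k^2\|\Psi_k\|^2/a_k\le9mL^2$.

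If $m\le\delta n/2$, take $\mathcal Z=\ker\mathcal B$ and $\Lambda=3m$. In general, at most $\delta n/2$ eigenvalues of $\mathcal B$ exceed $\lambda=18mL^2/(\delta n)$. We then take $\mathcal Z$ to be the span of the other eigenvectors, and $\Lambda=3m+\lambda$. Both claims follow from Proposition \ref{prop:hide}.
\end{proof}

\begin{corollary}[Optimality of ST-IG]\label{cor:optimal}
Among complete methods,
\[
\inf_A\Err(A)\asymp\Err(STIG)\asymp\frac1{L^3}+\frac1{nL^2}.
\]
If $m\le\delta n/2$ or $n\ge L^2$, then among all procedures with at most $m$ queries,
\[
\inf_A\Err(A)\asymp\Err(\widehat{STIG}_m)\asymp\frac1m+\frac1{L^3}.
\]
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower} with Proposition \ref{prop:sampling}. Under either condition in the second statement, $n^{-1}L^{-2}\le m^{-1}+L^{-3}$.
\end{proof}

\begin{remark}
The $O(m^{-1})$ rate in \cite{psig} measures the distance from a Riemann sum to its own integral on a fixed smooth model. Corollary \ref{cor:optimal} concerns the distance to the signal. Under its conditions, the best root mean squared error has the Monte Carlo order $m^{-1/2}$ for $m\le L^3$, and further queries give only a constant factor.
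\end{remark}

\begin{remark}
The factor $n/L^2$ in Theorem \ref{thm:lower}(c) is sharp when $m\ge n$. Query a uniformly random orthonormal basis $v_1,\dots,v_n$ and estimate $w$ by $\sum_jF(v_j)v_j=w+\sum_j\xi(v_j)v_j$. The error vector has mean squared norm $\lesssim nL^{-2}$. Integrating by parts against the density of $\Theta$, its conditional mean given $\xi$ has mean squared norm
\[
n^2\,\E[\cos\Theta\,K(\cos\Theta)]=\frac{n^2}{n-1}\,\E[\sin^2\Theta\,K'(\cos\Theta)]\lesssim nL^{-3}\,\E[1/\Theta]\lesssim nL^{-3}.
\]
Average $\lfloor m/n\rfloor$ independent estimates and multiply coordinate $i$ by $d_i$. By rotation invariance all coordinates of the estimate have the same mean squared error, so $\Err\lesssim L^{-3}+n/(mL^2)$. This procedure is not complete.
\end{remark}

\begin{remark}\label{rem:raw}
For $m\le\delta n/2$, the rate $m^{-1}+L^{-3}$ also holds when the whole network $N$ is counted as noise. Proposition \ref{prop:hide} uses only odd terms and is unchanged, and Proposition \ref{prop:sampling} still applies with $B=2$. In the notation of Theorem \ref{thm:upper}, Proposition \ref{prop:tube} with $v=0$, \eqref{eq:few}, \eqref{eq:moment} and Jensen's inequality give
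\[
\E_*\frac{|U_i|}{|U|}\lesssim\Prob(\nu\le4)+\E(\nu+1)^{-1/2}\lesssim n^{-1/2}.
\]
Since $\Var\bar N\le1$, the radial term adds $O(1/n)=O(1/m)$ to the error.
\end{remark}

\section{Conclusion}

We have found the limit of variance reduction under the shattered gradients of a wide random ReLU network. Sampling or weighting the straight path cannot bring the error below order $L^{-1}$, and EG with concentrated baselines cannot bring it below order $L^{-2}$. Giving each feature its own starting time attains $L^{-3}+n^{-1}L^{-2}$, the best order compatible with completeness. In high dimension, it also attains the best order for every gradient budget. The results concern infinitely wide networks at initialization, the constants are not optimized, and we report no experiments. Finite width, trained networks, and the exact rate for $\delta n/2<m<n$ when $n<L^2$ are not settled here.

\end{document}
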